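# How much inertia does delayed local control need? Limits on the frequency Nadir in lossless power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active control is widely expected to make up for the inertia that power grids are losing. We determine how far this is possible when controllers use only their local frequency and act with a latency $\tau$. The model is a linearized lossless network, which must remain stable for every topology whose electromechanical frequencies are at most $\omega_{\max}$. Let $m$ and $d$ be the total inertia and natural damping. Suppose that damping is proportional to inertia and that the three largest inertias are comparable. Then the least Nadir attainable by linear controllers, of any order and not necessarily alike, is

$$\Big(d+\sqrt{md/\tau}+(m/\tau)\,e^{-\tau\omega_{\max}/2}\Big)^{-1},$$

up to constant factors and an arbitrarily small relative loss in the exponent. This can exceed the limit $\tau/m$ of wide-area control by an unbounded factor. For passive linear buses with proportional damping, the optimum is asymptotic to $\sqrt{\tau/(2md)}$ as $d\tau/m\to0$. A lower bound of the same order holds for arbitrary nonlinear passive buses and nonlinear lossless power flows, and yields an explicit minimum inertia.

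## I. Introduction

After a sudden loss of generation, the frequency of a power grid falls until control restores the balance. The depth of the fall, called the *Nadir*, decides whether load is shed. As inverters displace rotating machines, a central question is how much of the lost inertia can be replaced by control.

Paganini and Mallada [1] gave a framework for this question. For machines with proportional parameters, they split the step response into a *system frequency* and a vector of oscillations, and computed the Nadir of the former in closed form. They found that damping matters much more than inertia. They therefore recommended active load control, and pointed to general dynamic controllers as a further option. Without delays, such controllers can indeed remove the overshoot of the system frequency [2].

Two observations in [1] suggest an obstacle, however. A bus measures the sum of the system frequency and the oscillations, and its controller should be stable regardless of the network. A delayed controller that damps one oscillation feeds another. The recommendation thus leaves a question open: what is the best Nadir that *any* delayed local controller can deliver without risking instability?

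Earlier work treats stability and the Nadir mostly apart. Pates and Mallada [3] give decentralized stability tests and a synthesis method that accommodate delays, for all networks up to a given stiffness. Related criteria appear in [4], where stiffer networks are seen to be more sensitive to delay, and in [5], which also bounds the Nadir from above. Instabilities and trade-offs of particular control laws are studied in [6], [7]. For the wave equation, a static delayed feedback is safe for every delay when it is weaker than the undelayed damping [8]. Inertia and reserve requirements are computed for prescribed controls, from aggregate models [9], [10] or by simulation [11]. Bode integrals are known for loops with delay [12] and for synchronization recovery [13]. To our knowledge, none of this work gives a lower bound on the Nadir, valid for all controllers, beyond the evident one: nothing can be done in the first $\tau$ seconds, so the Nadir is at least of order $1/(d+m/\tau)$.

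This paper makes four contributions.

1. We bound the Nadir from below for all linear local controllers with latency $\tau$ that are stable on all networks up to a given stiffness (Theorem 1). Machines and controllers need not be proportional. The bound involves the largest damping-to-inertia ratio and the spread of the three largest inertias.
2. When damping is proportional to inertia, we construct controllers that attain this bound, up to constants and a small loss in an exponent. The resulting law exhibits a critical inertia, below which local control falls behind wide-area control.
3. For positive real buses, the class assumed in [1], we find the exact leading constant as $d\tau/m\to0$, again under proportional damping. Among proportional designs that are stable on every network, giving up passivity improves this constant by less than 3% (Theorem 8).
4. For passive buses we remove linearity, in both the controllers and the power flows, and obtain a closed-form minimum inertia (Theorem 10).

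Several ingredients come from other areas. Our conservation law is a weighted integral of Bode type [12], with a weight built on the Dolph–Chebyshev window of van der Maas [14]. One of our controllers is a wave-variable delay line, as used in teleoperation [15]. The passivity argument of Section VI is related to the Colgate–Schenkel bound on the stiffness of a sampled haptic wall [16].

Section II sets up the model. Section III states the main theorem and proves the lower bound, and Section IV constructs the controllers. Sections V and VI treat sharp constants and nonlinear buses. Section VII evaluates the bounds and Section VIII concludes. Two calculations are left to the appendices.

## II. Preliminaries

There are $n$ buses, with frequency deviations $w_i$ and power disturbances $u_i$. As in [1], the linearized dynamics are

$$w_i(s)=g_i(s)\big(u_i(s)-p_i^e(s)\big),\qquad p^e(s)=\tfrac1sLw(s),$$

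where $L$ is the weighted Laplacian of a connected network. Each bus has inertia $m_i>0$, natural damping $d_i>0$, and a controller $K_i$ with latency $\tau>0$:

$$y_i(s):=g_i(s)^{-1}=m_is+d_i+e^{-s\tau}K_i(s).\tag{1}$$

Write $M=\mathrm{diag}(m_i)$, $D=\mathrm{diag}(d_i)$, $Y=\mathrm{diag}(y_i)$, $\mathbb C_+=\{\mathrm{Re}\,s>0\}$, and

$$m=\sum_im_i,\qquad d=\sum_id_i,\qquad\gamma=\max_i\frac{d_i}{m_i}.$$

**Assumption 1 (Controllers).** Each $K_i$ is analytic in $\mathbb C_+$ except for finitely many poles, is real on the real axis, and is bounded in $\mathbb C_+$ for large $|s|$.

**Remark 1 (Scope).** This covers every proper rational controller, stable or not, with any additional delay. Governors, load control and filtered virtual inertia are examples, with $\tau$ the shortest of their dead times. Inertia and damping that act instantaneously are counted in $m_i$ and $d_i$. Lines are lossless and voltage magnitudes are constant.

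The electromechanical frequencies are the square roots of the eigenvalues $\lambda_k$ of $M^{-1}L$. For $0<\omega_{\max}\le\infty$, let $\mathcal L$ be the set of connected Laplacians with $L\preceq\omega_{\max}^2M$. Let $B_i$ be a polynomial whose zeros are the poles of $K_i$ in $\mathbb C_+$, with multiplicity. The unstable closed-loop modes are the zeros in $\mathbb C_+$ of

$$\chi_L(s)=\det\big(sY(s)+L\big)\prod_iB_i(s).$$

We call the controllers *admissible* if there are no such zeros for any $L\in\mathcal L$. No stability margin is required.

A step $u(t)=u_0$, $t\ge0$, produces $w(s)=(sY(s)+L)^{-1}u_0$. The system frequency and its worst-case Nadir are

$$\overline w(t)=\frac1m\sum_im_iw_i(t),\qquad\mathcal N=\max_{\|u_0\|_1\le1}\|\overline w\|_\infty .$$

Thus $\mathcal N$ is the Nadir caused by a unit step at the worst bus.

**Example 1 (Proportional designs).** We say that damping is *uniform* if $d_i=\gamma m_i$ for all $i$. A design is *proportional* if, in addition, $K_i=m_iK_0$. Put

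$$y_0(s)=s+\gamma+e^{-s\tau}K_0(s),\qquad z(s)=sy_0(s).$$

Then $\det(sY+L)=\det M\prod_k(z+\lambda_k)$. As shown in [1], $\overline w=\frac1m\big(\sum_iu_{0i}\big)h$, where $h(t)$ has Laplace transform $1/z$. Hence $\mathcal N=\|h\|_\infty/m$ on every network.

In the proofs of Sections III–V and the appendices we take $\tau$ as the unit of time. This replaces $m_i$ by $m_i/\tau$, $\gamma$ by $\gamma\tau$, and $\omega_{\max}$ by

$$X:=\tau\omega_{\max},$$

and leaves $d_i$ and $\mathcal N$ unchanged.

## III. The best Nadir under local control

### A. Main result

For $0<\theta\le1$ define

$$S_\theta=m\Big(\gamma+\sqrt{\gamma/\tau}+\frac1\tau e^{-\theta\tau\omega_{\max}/2}\Big).\tag{2}$$

Under uniform damping, $1/S_1$ is the expression in the abstract.

**Theorem 1.**

(i) *Let $n\ge3$, and let $\nu$ be the ratio of the largest inertia to the third largest. For all admissible controllers, every $L\in\mathcal L$ and every $\theta\in(0,1)$,*

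$$\mathcal N\ge\frac{1-\theta}{100\sqrt\nu}\cdot\frac1{S_\theta}.$$

(ii) *Let damping be uniform. There is an admissible proportional design, with $K_0$ and all the closed loops from $u$ to $w$ in $\mathcal H_\infty$, such that for every $L\in\mathcal L$*

$$\mathcal N\le\frac{16}{S_1}.$$

The constants have not been optimized. To interpret the result, take uniform damping, bounded $\nu$, and $d\tau\le m$.

- If $X\le1$, the best Nadir is of order $\tau/m$. Causality is the only limitation.
- If $1\le X\le\ln\frac m{d\tau}$, the best Nadir is $\frac\tau me^{X/2}$ within a factor $O(X)$. To see this, take $\theta=X/(1+X)$.
- If $X\ge2\ln\frac m{d\tau}$, the best Nadir is of order $\sqrt{\tau/(md)}$. Inertia and natural damping then count equally.

If all inertias are scaled while the lines stay fixed, then $\omega_{\max}^2=\Lambda/m$ for a constant $\Lambda$. Hence $\Lambda\tau^2$ is a critical inertia. Below it, the best Nadir departs from $\tau/m$ by a factor of roughly $\exp(\frac\tau2\sqrt{\Lambda/m})$, until it reaches the third regime.

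### B. What causality implies

The lower bounds use the disturbance $u_0=M\mathbf 1/m$. For it, $\|u_0\|_1=1$ and $\overline w=u_0^Tw$.

**Lemma 2.** *For this disturbance, $\rho:=m\dot{\overline w}$ satisfies $\rho(0)=1$ and $\rho(t)\ge1-td/m$ on $[0,\tau]$. Consequently $1/\mathcal N\le m/\tau+2d$.*

*Proof.* The controllers are inactive on $[0,1]$. There $v=m\dot w-\mathbf 1$ and $\xi(t)=\int_0^tv$ satisfy

$$M\dot v+Dv+L\xi=-D\mathbf 1,\qquad v(0)=0.$$

Multiplying by $v^T$ and integrating shows that $\int_0^tv^TD\mathbf 1\le0$. Multiplying instead by $\mathbf 1^T$ gives

$$m(\rho(t)-1)=\mathbf 1^TMv(t)=-td-\int_0^t\mathbf 1^TDv\ge-td.$$

So $m\overline w(t)\ge t-t^2d/(2m)$. At $t=m/(m+d)$ the right side is at least $m/(m+2d)$. ∎

### C. A conservation law for phase

Call $\phi$ a *window* if it is entire and even, $\phi\ge1$ on the real axis, $|\phi(s)|\le Ce^{|\mathrm{Re}\,s|/2}$, and $\int_0^\infty\omega\phi(j\omega)^2d\omega<\infty$. Note that $\phi(j\omega)$ is real.

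In the next lemma, $F$ and $F^0$ will be the return differences of a tie line with and without control.

**Lemma 3.** *Let $F,F^0:\mathbb C_+\to\mathbb C\setminus(-\infty,0]$ be analytic and real on the real axis. Suppose that $F^0$ is rational, $F^0(\infty)=1$, and $F-F^0=O(|s|^{-3}e^{-\mathrm{Re}\,s})$ as $|s|\to\infty$. Let $\mu(\omega)=\pi+\arg F^0(j\omega)$. Then for every window and every $\sigma>0$,*

$$\Big|\ln\frac{F(\sigma)}{F^0(\sigma)}\Big|\le\frac{\Omega^2}{\sigma^2},\qquad\Omega^2:=\frac2\pi\int_0^\infty\omega\,\mu(\omega)\,\phi(j\omega)^2\,d\omega.\tag{3}$$

*Proof.* Suppose $H$ is analytic on the closed right half-plane, real on the real axis, and $O(1/|s|)$. Cauchy's formula gives

$$H(\sigma)=-\frac2\pi\int_0^\infty\frac{\omega\,\mathrm{Im}\,H(j\omega)}{\sigma^2+\omega^2}\,d\omega.\tag{4}$$

Let $\Delta=\ln F-\ln F^0$, with principal logarithms, and fix $\epsilon>0$. The decay of $\Delta$ absorbs the growth of $\phi^2$. So (4) applies to $\phi(s)^2\Delta(s+\epsilon)$ and to $-s^2\phi(s)^2\Delta(s+\epsilon)$. With $\ell(\omega)=-\mathrm{Im}\,\Delta(\epsilon+j\omega)$, we obtain

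$$\begin{aligned}\sigma^2\phi(\sigma)^2\Delta(\sigma+\epsilon)&=\frac2\pi\int_0^\infty\frac{\sigma^2}{\sigma^2+\omega^2}\,\omega\,\ell(\omega)\,\phi(j\omega)^2d\omega,\\-\sigma^2\phi(\sigma)^2\Delta(\sigma+\epsilon)&=\frac2\pi\int_0^\infty\frac{\omega^2}{\sigma^2+\omega^2}\,\omega\,\ell(\omega)\,\phi(j\omega)^2d\omega.\end{aligned}\tag{5}$$

Since $\arg F>-\pi$, we have $\ell(\omega)\le\mu_\epsilon(\omega):=\pi+\arg F^0(\epsilon+j\omega)$, and $0\le\mu_\epsilon\le2\pi$. Both right sides of (5) are therefore at most $\frac2\pi\int_0^\infty\omega\mu_\epsilon\phi^2\,d\omega$. Use $\phi(\sigma)\ge1$ and let $\epsilon\to0$, by dominated convergence. ∎

Adding the identities (5) gives $\int_0^\infty\omega\ell\phi^2d\omega=0$. A delayed controller can move phase margin from one frequency to another, but cannot change this weighted total. By (3), the margin present without control limits how much the controller can alter the system.

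The next lemma, proved in Appendix A, supplies a window that is concentrated at low frequency and exponentially small beyond the fastest mode.

**Lemma 4.** *Let $1<X<\infty$ and $0<\theta<1$. There is a window with $|\phi(j\omega)|\le1$ such that*

$$\frac2\pi\int_0^{X-1}\gamma(1+\omega)\phi(j\omega)^2d\omega+2\int_{X-1}^\infty\omega\phi(j\omega)^2d\omega\le\Omega_\theta^2,$$

*where*

$$\Omega_\theta:=\frac{20}{1-\theta}\big(\sqrt\gamma+e^{-\theta X/2}\big).$$

### D. Proof of Theorem 1(i)

We may assume $X<\infty$, since the case $X=\infty$ follows in the limit. Put $\sigma=3\sqrt\nu\,\Omega_\theta$. It suffices to prove

$$1/\mathcal N\le m\big(2\gamma+\tfrac53\sigma\big).\tag{6}$$

If $\sigma>1$, this follows from Lemma 2. So assume $\sigma\le1$. Then $\sqrt\gamma\le\sigma/60$ and $e^{-\theta X/2}\le1/60$, whence

$$\gamma\le\sigma/3600,\qquad X>8.\tag{7}$$

*Step 1: a single tie line.* Every Laplacian $L\preceq X^2M$, connected or not, is a limit of members of $\mathcal L$. Its function $\chi_L$ is nonzero for large real $s$. By Hurwitz's theorem, $\chi_L$ has no zeros in $\mathbb C_+$.

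Taking $L=0$ shows that each $\psi_i:=1/(sy_i)$ is analytic in $\mathbb C_+$. Next take one line of weight $b$ between buses $i$ and $k$. This is allowed when $b(m_i^{-1}+m_k^{-1})\le X^2$, and it gives $\chi_L=\chi_0\cdot(1+b(\psi_i+\psi_k))$. As this is nonzero for all such $b$, the function

$$F=1+X^2\,\frac{\psi_i+\psi_k}{m_i^{-1}+m_k^{-1}}$$

omits $(-\infty,0]$ on $\mathbb C_+$. Define $F^0$ in the same way from $\psi_i^0=1/(m_is^2+d_is)$. By Assumption 1,

$$\delta_i:=\psi_i-\psi_i^0=O(|s|^{-3}e^{-\mathrm{Re}\,s}).$$

*Step 2: the available margin.* Let $\gamma_i=d_i/m_i$. The function $F^0$ is a convex combination of $F_i^0$ and $F_k^0$, where

$$F_i^0(s)=1+\frac{X^2}{s^2+\gamma_is}.$$

These are positive for $s>0$ and have negative imaginary part when $\mathrm{Re}\,s\ge0$ and $\mathrm{Im}\,s>0$. So Lemma 3 applies, and $\mu\le\pi$. For $0<\omega<X$,

$$\pi+\arg F_i^0(j\omega)=\arctan\frac{\gamma_i}\omega+\arctan\frac{\gamma_i\omega}{X^2-\omega^2}\le\frac\gamma\omega\cdot\frac{X^2}{X^2-\omega^2}.$$

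The argument of $F^0(j\omega)$ lies between those of $F_i^0(j\omega)$ and $F_k^0(j\omega)$. Hence

$$\omega\mu(\omega)\le\frac{\gamma X^2}{X^2-\omega^2}\le\frac{\gamma X}{X-\omega}\le\gamma(1+\omega)\qquad(0<\omega\le X-1).\tag{8}$$

Lemmas 3 and 4 now give $|\ln(F(\sigma)/F^0(\sigma))|\le1/(9\nu)$. By (7), $F^0(\sigma)\le1+X^2/\sigma^2\le\frac{65}{64}X^2/\sigma^2$. Also $e^x-1\le1.06x$ on $[0,1/9]$. Therefore $|F(\sigma)-F^0(\sigma)|\le X^2/(8\nu\sigma^2)$, that is,

$$|\delta_i(\sigma)+\delta_k(\sigma)|\le\frac{m_i^{-1}+m_k^{-1}}{8\nu\sigma^2}\qquad\text{for all }i\ne k.\tag{9}$$

*Step 3: from pairs to buses.* Given $i$, choose two other buses $k,l$ among the three heaviest. Then $m_k,m_l\ge m_i/\nu$. The identity

$$2\delta_i=(\delta_i+\delta_k)+(\delta_i+\delta_l)-(\delta_k+\delta_l)$$

and (9) give

$$|\delta_i(\sigma)|\le\frac{1+2\nu}{8\nu m_i\sigma^2}\le\frac3{8m_i\sigma^2}.$$

By (7), $\psi_i^0(\sigma)\ge0.99/(m_i\sigma^2)$. Thus $\psi_i(\sigma)\ge3/(5m_i\sigma^2)$, or equivalently

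$$0<y_i(\sigma)\le\tfrac53m_i\sigma.\tag{10}$$

*Step 4: back to the given network.* Fix $L\in\mathcal L$, take $u_0=M\mathbf 1/m$, and suppose $\mathcal N<\infty$. The Laplace transform of $\overline w$ then exists on $\mathbb C_+$ and equals $u_0^T(sY+L)^{-1}u_0$ by analytic continuation. By (10), $A=\sigma Y(\sigma)+L$ is positive definite. The Cauchy–Schwarz inequality gives

$$\mathcal N\ge\sigma\,u_0^TA^{-1}u_0\ge\frac{\sigma(\mathbf 1^Tu_0)^2}{\mathbf 1^TA\mathbf 1}=\frac1{\sum_iy_i(\sigma)}\ge\frac3{5m\sigma}.$$

This proves (6). ∎

### E. Prior knowledge of the network

The class $\mathcal L$ contains arbitrarily weak networks. For proportional designs, the limit survives when these are excluded, with one additional term.

**Proposition 5.** *Consider a proportional design such that $z+\lambda$ has no zeros in $\mathbb C_+$ for $\omega_{\min}^2\le\lambda\le\omega_{\max}^2<\infty$. Then for $0<\theta<1$,*

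$$1/\mathcal N\le5m\,\omega_{\min}+\frac{100}{1-\theta}S_\theta.$$

*Proof.* Let $X_0=\tau\omega_{\min}$ and $\sigma=3(X_0+\Omega_\theta)$. Again it suffices to prove (6) when $\sigma\le1$, and then (7) holds.

Apply Lemma 3 to $F=(z+X^2)/(z+X_0^2)$, with $F^0$ formed from $z^0=s^2+\gamma s$. As before, $\mu\le\pi$. For $\sqrt2X_0<\omega\le X-1$,

$$\omega\mu(\omega)\le\frac{\gamma\omega^2}{\omega^2-X_0^2}+\frac{\gamma\omega^2}{X^2-\omega^2}\le2\gamma(1+\omega).$$

The interval $[0,\sqrt2X_0]$ contributes at most $2X_0^2$ to $\Omega^2$. So $\Omega^2\le2X_0^2+2\Omega_\theta^2\le2\sigma^2/9$, and $F(\sigma)\ge0.8F^0(\sigma)$.

Now $z^0(\sigma)+X_0^2\le1.12\sigma^2$, so $F^0(\sigma)-1\ge50$ and $F(\sigma)-1\ge0.79(F^0(\sigma)-1)$. This means $0<z(\sigma)+X_0^2\le1.42\sigma^2$. In particular $|z(\sigma)|\le\frac53\sigma^2$, and so $\|h\|_\infty\ge\sigma/|z(\sigma)|\ge3/(5\sigma)$. ∎

The proposition applies even to a single known network. Suppose its consecutive nonzero eigenvalues have ratios at most $1+\epsilon$, and stability must survive multiplying $L$ by any factor in $[1,1+\epsilon]$. Then the hypothesis holds with $\omega_{\min}$ and $\omega_{\max}$ equal to its slowest and fastest electromechanical frequencies.

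## IV. Controllers that attain the limit

We give one proportional design for each term of (2), keeping $\tau=1$. The first is $K_0=0$, for which $\|h\|_\infty=1/\gamma$.

### A. Borrowing the natural damping

The second design turns a part $\gamma'$ of the natural damping into a delay line with a reflecting end. At low frequency the line acts as an integral controller.

**Proposition 6.** *For $0<\gamma'\le\gamma$ and $0<r<1$, let*

$$K_0(s)=\frac{2r\gamma'}{1-re^{-s}}.$$

*Then $\mathrm{Re}\,y_0>\gamma-\gamma'$ on the closed right half-plane, the closed loop is stable on every network, and*

$$\limsup_{r\to1}\|h\|_\infty\le\frac1{\sqrt{2\gamma'}}.$$

*Proof.* We have

$$y_0=s+\gamma-\gamma'+\gamma'\,\frac{1+re^{-s}}{1-re^{-s}}.$$

For $\mathrm{Re}\,s\ge0$ the fraction has real part at least $(1-r)/(1+r)$. Hence $1/(y_0+\lambda/s)\in\mathcal H_\infty$ for all $\lambda\ge0$.

The step response satisfies

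$$\dot h=1-\gamma h-c,\qquad c(t)=r\,v(t-1),\qquad v=c+2\gamma'h,$$

with zero history. Its equilibrium is $h_\infty=1/y_0(0)$, $c_\infty=1-\gamma h_\infty$, $v_\infty=c_\infty/r$. As $r\to1$, $h_\infty\to0$ and $v_\infty\to1$. Denote deviations from equilibrium by tildes, and set

$$V=\tfrac12\tilde h^2+\frac1{4\gamma'}\int_{t-1}^t\tilde v^2.$$

Then

$$\dot V=-(\gamma-\gamma')\tilde h^2-\frac{r^{-2}-1}{4\gamma'}\,\tilde c^2\le0.$$

So $\|h\|_\infty\le h_\infty+\big(h_\infty^2+v_\infty^2/(2\gamma')\big)^{1/2}$, which gives the claim. ∎

**Remark 2 (Synchronization cost).** A nearly optimal Nadir does not require sacrificing the other metric of [1]. Let $h_\lambda$ be the modal response with transform $1/(z+\lambda)$. Letting $\sigma\to0$ in (4) gives

$$\frac2\pi\int_0^\infty\frac{\mathrm{Re}\,y_0(j\omega)}{|z(j\omega)+\lambda|^2}\,d\omega=\frac1\lambda.$$

With $\gamma'=\gamma/2$, Parseval's identity yields $\|h_\lambda\|_2^2\le1/(\gamma\lambda)$. This is twice the uncontrolled value, and the Nadir bound loses only a factor $\sqrt2$.

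### B. Compensating the delay within the band

The third design is a first-order lag, like the turbine model of [1], in series with a filter that has unit delay and yet no phase shift on the electromechanical band. The proof is in Appendix B.

**Proposition 7.** *Let $0\le X<\infty$, and define*

$$K_0(s)=\frac{e^{s-q(s)}}{8(s+\eta)},\qquad q(s)=\sqrt{s^2+(X+1)^2},\qquad\eta=\sqrt{e^{-X-1}/8}.$$

*Then $K_0\in\mathcal H_\infty$. Neither $y_0$ nor $z+\lambda$, for $0<\lambda\le X^2$, vanishes on the closed right half-plane. Moreover $\|h\|_\infty\le14.25\,e^{X/2}$.*

*Proof of Theorem 1(ii).* In Proposition 6 take $\gamma'=\gamma$, with $r$ so close to $1$ that $\|h\|_\infty\le0.75/\sqrt\gamma$. Choose the best of the three designs, omitting the third if $X=\infty$. It satisfies

$$\|h\|_\infty\big(\gamma+\sqrt\gamma+e^{-X/2}\big)\le1+0.75+14.25=16.\qquad∎$$

### C. Comparison with wide-area control

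Suppose damping is uniform and each bus receives $\overline w$ in place of $w_i$, with the same latency. The control injection is then a multiple of $M\mathbf 1$ and does not affect the oscillatory modes. So Proposition 7 with $X=0$ can be used on every network, and it gives $\mathcal N\le14.25\,\tau/m$ in the original units.

In the third regime of Theorem 1, local control is worse than this by a factor of order $\sqrt{m/(d\tau)}$. That factor is the cost of measuring the system frequency and the oscillations superposed.

## V. Sharp constants

When there is no bound on the stiffness of the network, the constants can be identified.

**Theorem 8.**

(i) *If every $g_i$ in (1) is positive real, then for arbitrary $n$, $m_i$, $d_i$ and every network,*

$$\mathcal N\ge\sqrt{\frac\tau{2md}}-\frac{5\tau}{4m}.$$

(ii) *If $n\ge2$ and a proportional design is admissible for $\omega_{\max}=\infty$, then*

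$$\mathcal N\ge0.69\sqrt{\frac\tau{md}}-\frac{5\tau}{4m}.$$

(iii) *Under uniform damping, for each $\epsilon>0$ some proportional design with stable positive real buses has $\mathcal N\le\sqrt{\tau/(2md)}+\epsilon$ on every network.*

Part (iii) is Proposition 6. The other parts rest on the following lemma.

**Lemma 9.** *Let $\hat\rho$ be positive real, with $\sigma\hat\rho(\sigma)\to1$ as $\sigma\to\infty$. Suppose its inverse transform satisfies $\rho\ge1-\beta^2/2$ on $[0,1]$, where $0<\beta\le1$. Put $\alpha=2\arcsin(\beta/2)$. Then $1/\alpha\ge1/\beta-1/4$, and*

$$\rho(t)\ge\cos(\alpha+\alpha t)\qquad\text{whenever }t\ge0\text{ and }\alpha+\alpha t\le\pi.$$

*Proof.* By the Herglotz representation [17, Ch. 3], such a function has the form $\hat\rho(s)=\int(s-j\omega)^{-1}d\kappa(\omega)$, with $\kappa$ a symmetric probability measure. So $\rho(t-t')$ is the inner product of the unit vectors $e^{j\omega t}$ and $e^{j\omega t'}$ in $L^2(\kappa)$.

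Angles between unit vectors obey the triangle inequality, so $\arccos\rho$ is subadditive. It is at most $\alpha$ on $[0,1]$, hence at most $\alpha(1+t)$ at time $t$. Finally, $\alpha\le2\tan(\alpha/2)$ gives $1/\alpha\ge\sqrt{1-\beta^2/4}\,/\beta\ge1/\beta-1/4$. ∎

*Proof of Theorem 8(i).* The function $\rho=m\dot{\overline w}$ of Lemma 2 has transform $\hat\rho=m\,u_0^T(Y+L/s)^{-1}u_0$. This is positive real, and $\sigma\hat\rho(\sigma)\to1$.

Let $\beta=\sqrt{2d/m}$. The claim is $m\mathcal N\ge1/\beta-5/4$, so we may assume $\beta<4/5$. By Lemmas 2 and 9,

$$m\mathcal N\ge\int_0^{\pi/(2\alpha)-1}\cos(\alpha+\alpha t)\,dt=\frac{1-\sin\alpha}\alpha\ge\frac1\beta-\frac54.\qquad∎$$

*Proof of Theorem 8(ii).* By Step 1 of Section III-D, $1/z$ is analytic in $\mathbb C_+$ and omits $(-\infty,0)$. Being an open map, it also omits $0$. So $\hat\rho=z^{-1/2}$ is positive real, $\sigma\hat\rho(\sigma)\to1$, and $h=\rho*\rho$.

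On a half-plane far enough to the right, $\hat\rho-(s^2+\gamma s)^{-1/2}=O(|s|^{-2}e^{-\mathrm{Re}\,s})$. By the Paley–Wiener theorem, the two inverse transforms agree on $[0,1]$. Hence

$$\rho(t)=e^{-\gamma t/2}I_0(\gamma t/2)\ge1-\gamma/2\qquad(0\le t\le1),$$

where $I_0\ge1$ is the modified Bessel function.

Let $\beta=\sqrt\gamma$. The claim is $\|h\|_\infty\ge0.69/\beta-5/4$, so we may assume $\beta<0.552$. Then $\alpha<0.56$ and $1+\alpha<\pi/2$. The lower bound of Lemma 9 is therefore positive on $[0,1/\alpha]$, and

$$\alpha\,h(1/\alpha)\ge\int_0^1\cos(\alpha+x)\cos(\alpha+1-x)\,dx=\frac{\cos(1+2\alpha)+\sin1}2\ge0.69-\alpha.$$

So $\|h\|_\infty\ge0.69/\alpha-1\ge0.69/\beta-5/4$. ∎

## VI. Beyond the linearity assumption

For passive buses the square-root limit does not depend on linearization. We return to the original time unit and consider any solution on $[0,\infty)$ of

$$m_i\dot w_i=u_{0i}-P_i(w_i)-p_i^e,\qquad\sum_ip_i^e(t)=0,\qquad w(0)=0.\tag{11}$$

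The flows $p_i^e$ need only be lossless. They may be sinusoidal in the angles, and lines may trip. Each $P_i$ is a causal operator on locally square-integrable signals, possibly nonlinear and time-varying, that describes all damping and control at bus $i$.

**Assumption 2 (Passivity and latency).** There are $d_i,\tau_i>0$ such that, for every input $v$ and every $t\ge0$,

$$\int_0^tP_i(v)\,v\ge0,\qquad\big\|P_i(v)-P_i(v\mathbb 1_{[0,t]})\big\|_{L^2[t,t+\tau_i]}\le d_i\|v\|_{L^2[t,t+\tau_i]}.$$

The second condition says that the bus reacts to new information with gain at most $d_i$ for the first $\tau_i$ seconds. It holds for a damping $d_i$ combined with any controller of latency $\tau_i$. An undelayed turbine $k/(1+Ts)$ can be included by adding $k\tau_i/T$ to $d_i$.

**Theorem 10.** *Under Assumption 2, let $U=|\sum_iu_{0i}|>0$, and suppose $W=\sup_{i,t}|w_i(t)|$ is finite. Then*

$$\frac UW\le\frac d2+2\Big[\Big(m+\frac1{16}\sum_id_i\tau_i\Big)\sum_i\frac{d_i}{\tau_i}\Big]^{1/2}.\tag{12}$$

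*In particular, if all $\tau_i=\tau$, then*

$$m\ge\frac{\tau\,U\,(U-dW)}{4\,d\,W^2}.\tag{13}$$

*Proof.* Fix a bus, and put $p=P_i(w_i)$ and $E(t)=\int_0^tp\,w_i$. Consider an interval $I=[t,t+T]$ with $T\le\tau_i$. Norms and inner products below are those of $L^2(I)$. By causality, the gain bound of Assumption 2 also holds on $I$.

Let $c=P_i(w_i\mathbb 1_{[0,t]})$ be the response to which the bus is already committed at time $t$. Apply passivity to the input $v$ that equals $w_i$ on $[0,t]$ and $-c/(2d_i)$ on $I$:

$$0\le E(t)+\langle c,v\rangle+d_i\|v\|^2=E(t)-\frac{\|c\|^2}{4d_i}.$$

For the actual trajectory it follows that

$$\|p\|\le2\sqrt{d_iE(t)}+d_i\|w_i\|,\qquad\sqrt{E(t+T)}\le\sqrt{E(t)}+\sqrt{d_i}\,\|w_i\|.\tag{14}$$

Now divide $[0,t]$ into consecutive intervals of lengths $T_1,\dots,T_J\le\tau_i$, and put $R_k=\sum_{l\le k}\sqrt{T_l}$. By (14) and induction, $\sqrt E\le\sqrt{d_i}\,WR_k$ at the end of the $k$th interval. The integral of $|p|$ over that interval is therefore at most

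$$\sqrt{T_k}\,d_iW\big(2R_{k-1}+\sqrt{T_k}\big)=d_iW(R_k^2-R_{k-1}^2).$$

Take all the lengths but one equal to $\tau_i$, and use $\sqrt x\le x+\frac14$. Summing gives

$$\int_0^t|P_i(w_i)|\le d_iW\tau_i\Big(\frac t{\tau_i}+\frac14\Big)^2.$$

Add the equations (11) and integrate. For every $t>0$,

$$Ut\le W\Big(m+\frac1{16}\sum_id_i\tau_i+\frac{td}2+t^2\sum_i\frac{d_i}{\tau_i}\Big).$$

Dividing by $Wt$ and minimizing over $t$ gives (12). For equal latencies, (12) reads $U/W\le d/2+\sqrt{4md/\tau+d^2/4}$, which implies (13). ∎

In the linear model with uniform damping and a disturbance proportional to $M\mathbf 1$, Proposition 6 keeps all buses within $W$ as soon as $m>\tau U^2/(2dW^2)$. So when $dW\ll U$, the requirement (13) cannot be improved by much more than a factor of two.

## VII. Numerical illustration

We evaluate the closed-form bounds for a 50 Hz system with uniform damping, $m=10$ s and $d=1$ p.u. The disturbance is $0.05$ p.u., shared in proportion to inertia. Deviations are rounded to the nearest mHz.

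| Latency $\tau$ | Deviation at time $\tau$ | Lower bound for passive buses, (12) | Attainable as $r\to1$, Proposition 6 |
|---|---|---|---|
| 0.02 s | 5 | 55 | 79 |
| 0.1 s | 25 | 122 | 177 |
| 0.5 s | 122 | 264 | 395 |

Causality alone underestimates the limit for passive buses by a factor of at least two in the last row and eleven in the first. Theorem 1 indicates when this gap can be closed in order of magnitude by linear local control: the design must give up passivity and rely on a bound on $\tau\omega_{\max}$.

## VIII. Conclusions

We have determined the least Nadir that delayed linear local control can achieve in a lossless network of uncertain topology, up to constants and a small loss in an exponent. The lower bound allows heterogeneous machines and controllers. It is matched under uniform damping when the three largest inertias are comparable.

The finding of [1] that damping outweighs inertia concerns damping that acts at once. It does not carry over to damping synthesized with a delay. Once the latency is long compared with the period of the fastest mode, and still short compared with $m/d$, the best Nadir is of order $\sqrt{\tau/(md)}$. Halving the inertia is then as harmful as halving the natural damping or doubling the latency.

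The results leave four ways around this limit: faster actuation, wide-area measurement, more knowledge of the network spectrum, and control that is neither linear nor passive, such as triggered reserves. We have not established whether the term $\omega_{\min}$ in Proposition 5 is attainable, nor treated line losses or voltage dynamics.

## Appendix A. Proof of Lemma 4

Let $a=(1-\theta)/4$ and $X_1=X-1$, and define

$$\phi(s)=\Big(\frac{\sinh as}{as}\Big)^2\;\frac{\cosh\big(\frac\theta2\sqrt{s^2+X_1^2}\big)}{\cosh(\theta X_1/2)}.$$

This function is entire and even, and $\phi\ge1$ on the real axis. Since $\sqrt{s^2+X_1^2}-s$ is bounded on $\mathbb C_+$ and $2a+\theta/2=1/2$, it has the growth required of a window.

On the imaginary axis the first factor is at most $\min\{1,(a\omega)^{-2}\}$. The second lies in $(0,1]$ for $\omega\le X_1$, and has modulus at most $2e^{-\theta X_1/2}$ for $\omega\ge X_1$. Also

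$$\int_0^\infty\min\{1,(a\omega)^{-4}\}\,d\omega=\frac4{3a},\qquad\int_0^\infty\omega\min\{1,(a\omega)^{-4}\}\,d\omega=\frac1{a^2}.$$

So $\phi$ is a window, and the expression in the lemma is at most

$$\frac1{a^2}\Big[\frac{2\gamma}\pi\Big(1+\frac{4a}3\Big)+8e^{-\theta X_1}\Big]\le\frac{16}{(1-\theta)^2}\big(\gamma+25e^{-\theta X}\big)\le\Omega_\theta^2.\qquad∎$$

## Appendix B. Proof of Proposition 7

Put $X_2=X+1$. The principal root $q$ is analytic in $\mathbb C_+$, extends continuously to the boundary, and satisfies $\mathrm{Re}\,q\ge\mathrm{Re}\,s$. Hence $K_0\in\mathcal H_\infty$, and

$$y_0(s)=s+\gamma+\frac{e^{-q(s)}}{8(s+\eta)}.$$

*Stability.* For $|\omega|\le X_2$ the number $e^{-q(j\omega)}$ is positive, so $\mathrm{Re}\,y_0(j\omega)\ge\gamma$. For $|\omega|\ge X_2$,

$$\mathrm{Re}\,z(j\omega)\le-\omega^2+\tfrac18<-X^2.$$

Thus neither $y_0$ nor $z+\lambda$, for $0<\lambda\le X^2$, vanishes on the imaginary axis. The same holds when $K_0$ is multiplied by any factor in $[0,1]$, and all zeros in $\mathbb C_+$ then lie in a fixed bounded set. By the argument principle, their number equals that for $K_0=0$, which is zero.

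*A comparison machine.* Let $y_1=s+\gamma+\eta^2/(s+\eta)$, and let $h_1$ be the step response of $1/y_1$. It satisfies

$$\dot h_1=1-\gamma h_1-c,\qquad\dot c=-\eta c+\eta^2h_1,$$

with equilibrium $h_\infty=1/(\gamma+\eta)$, $c_\infty=\eta h_\infty$. The quantity $(h_1-h_\infty)^2+(c-c_\infty)^2/\eta^2$ is nonincreasing and starts at $2h_\infty^2$. Hence

$$\|h_1\|_\infty\le(1+\sqrt2)/\eta.$$

Since $\mathrm{Re}\,y_1(j\omega)\ge\gamma$, setting $\gamma=0$ can only decrease $|y_1(j\omega)|$. Therefore

$$|y_1(j\omega)|^2\ge\frac{\eta^4-\eta^2\omega^2+\omega^4}{\eta^2+\omega^2}\ge\frac{\eta^2+\omega^2}4.$$

*The difference.* We have

$$y_0-y_1=\frac{e^{-q}-e^{-X_2}}{8(s+\eta)}.$$

For $|\omega|\le X_2$ the numerator has modulus at most $X_2-q(j\omega)\le\omega^2$. For $|\omega|\ge X_2\ge1$ its modulus is at most $2\le2\omega^2$. On the imaginary axis it follows that

$$\frac{|y_0-y_1|}{|y_1|}\le\frac{\omega^2}{2(\eta^2+\omega^2)}\le\frac12,\qquad\Big|\frac1{y_0}-\frac1{y_1}\Big|\le\frac{2\omega^2}{(\eta^2+\omega^2)^{3/2}}.$$

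The transform $(y_0^{-1}-y_1^{-1})/s$ of $h-h_1$ is in $\mathcal H_2$, so Fourier inversion gives

$$\|h-h_1\|_\infty\le\frac1\pi\int_0^\infty\frac{2\omega\,d\omega}{(\eta^2+\omega^2)^{3/2}}=\frac2{\pi\eta}.$$

Altogether, $\|h\|_\infty\le(1+\sqrt2+2/\pi)\sqrt{8e}\;e^{X/2}\le14.25\,e^{X/2}$. ∎

## References

[1] F. Paganini and E. Mallada, "Global analysis of synchronization performance for power systems: bridging the theory-practice gap," *IEEE Trans. Autom. Control*, vol. 65, 2020. arXiv:1905.06948.

[2] Y. Jiang, R. Pates, and E. Mallada, "Dynamic droop control in low-inertia power systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019. arXiv:1804.00729.

[4] J. Björk and K. H. Johansson, "A scalable Nyquist stability criterion with application to power system small-signal stability," arXiv:2010.09295.

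[5] V. Häberle, K. Zhuang, X. He, L. Huang, G. Hug, and F. Dörfler, "Next-generation grid codes: towards a new paradigm for dynamic ancillary services," arXiv:2601.07090.

[6] P. C. Böttcher, A. Otto, S. Kettemann, and C. Agert, "Time delay effects in the control of synchronous electricity grids," *Chaos*, vol. 30, 2020. arXiv:1907.13370.

[7] G. Misyris et al., "Locational aspect of fast frequency reserves in low-inertia systems: control performance analysis," arXiv:2207.08188.

[8] S. Nicaise and C. Pignotti, "Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks," *SIAM J. Control Optim.*, vol. 45, 2006.

[9] H. Chávez, R. Baldick, and S. Sharma, "Governor rate-constrained OPF for primary frequency control adequacy," *IEEE Trans. Power Syst.*, vol. 29, 2014.

[10] J. Zhang, F. Kottmann, J. C.-H. Peng, A. Perrig, and G. Hug, "Fast frequency response with heterogeneous communication delay management under the SCION Internet architecture," arXiv:2601.06879.

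[11] J. Dong, F. H. Sneha, R. Uria Martinez, W. Wang, and Y. Liu, "Critical inertia of the three U.S. interconnections: a multi-criteria assessment with full-scale dynamic models," arXiv:2608.00883.

[12] J. S. Freudenberg and D. P. Looze, "A sensitivity tradeoff for plants with time delay," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[13] X. Peng, Z. Sun, Z. Li, and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719.

[14] G. J. van der Maas, "A simplified calculation for Dolph-Tchebycheff arrays," *J. Appl. Phys.*, vol. 25, 1954.

[15] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[16] J. E. Colgate and G. G. Schenkel, "Passivity of a class of sampled-data systems: application to haptic interfaces," *J. Robotic Syst.*, vol. 14, 1997.

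[17] N. I. Akhiezer, *The Classical Moment Problem*. Oliver & Boyd, 1965.
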